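\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\CR}{{\cal C}}
\newcommand{\GR}{{\cal G}}
\newcommand{\cq}{\hfill$\diamond$\medskip}
\newcommand{\dem}{\noindent\underline{Proof} : }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Invariance of closed sets along a single Brownian path: the sharp regularity of the diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A closed set is invariant for a stochastic system with $C^{1,1}$ diffusion coefficient $\sigma$ exactly when it is invariant for the associated deterministic control system. We determine how far this regularity can be lowered if the equivalence is to hold path by path, outside one null set that serves all systems and all sets. Let the coefficients be bounded, the drift Lipschitz, and $D\sigma$ bounded with modulus of continuity $rL(\log\frac1r)$, where $L$ is nondecreasing and regularly varying. With two driving Brownian motions, the pathwise equivalence holds if and only if $\sum 1/L(k)=\infty$. With three or more, it holds if and only if $\sum 1/(kL(k))=\infty$. Beyond these thresholds we construct, for almost every Brownian path, a system with an invariant hyperplane and a solution along that path which leaves the hyperplane. In particular, a log-Lipschitz $D\sigma$ is admissible for two noises and not for three.

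\medskip\noindent
\textit{Keywords:} invariance of closed sets, stochastic Taylor expansion, Brownian rough path, Osgood condition, Wiener sausage.

\noindent
\textit{MSC2020:} 60H10, 60L20, 93E03.

\section{Introduction}
Let $K\subset\R^n$ be a non-empty closed set and $W$ a $d$-dimensional Brownian motion. The set $K$ is called invariant with respect to the It\^o system
\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t
\end{equation}
if the solution issued from any point of $K$ stays in $K$ almost surely. Since the work of Doss \cite{doss}, this property has been compared with invariance for the deterministic control system
\begin{equation}\label{ode}
x'(t)=\tilde b(x(t))+\sigma(x(t))v(t),\qquad v\in L^1_{loc}([0,\infty),\R^d),
\end{equation}
where $\tilde b=b-\frac12\sum_iD\sigma^i\sigma^i$. Da Prato and Frankowska \cite{df} showed that the two properties are equivalent for Lipschitz $b$ and $\sigma\in C^{1,1}$, even when the coefficients carry a control. Buckdahn, Quincampoix, Rainer and Teichmann \cite{bqrt} gave a short proof. They reduce the problem to constant controls, and then use a stochastic Taylor expansion in one direction and a Wong--Zakai approximation in the other. Their Taylor argument was later extended to systems where only $\sigma\sigma^*$ is $C^{1,1}$ (see \cite{abi}, and \cite{at} for infinite dimension).

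Both tools of \cite{bqrt} make sense for an individual Brownian path. We therefore ask whether, for almost every path, and \emph{for all $b$, $\sigma$ and $K$ at once}, $K$ is invariant exactly when no trajectory obeying the Taylor expansion along this path can leave it. Such trajectories are the solutions in the sense of Davie \cite{dav}. Invariance for rough equations with smoother coefficients is studied in \cite{cm}.

The closest earlier results are those of \cite[Section 4]{dav}, which concern uniqueness. Davie proves that almost every Brownian path gives uniqueness for all $C^{1,1}$ vector fields. For Brownian motion of sufficiently high dimension, he also constructs slightly less regular fields, depending on the path, for which uniqueness fails. His construction needs a quantitative injectivity of the path, which is false for $d\le3$. Osgood conditions for other rough equations appear in \cite{gas} and \cite{gln}. As far as we know, the exact threshold for Brownian paths had not been found in any dimension $d\ge2$.

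We find it for every $d\geq2$, among the moduli $rL(\log\frac1r)$ with $L$ nondecreasing and regularly varying, and \emph{it depends on $d$}. For $d\ge3$ the $C^{1,1}$ assumption is almost optimal for the pathwise statement: $D\sigma$ may have the modulus $r(\log\log\frac1r)^a$ if and only if $a\le1$. For $d=2$ a whole logarithm is gained: $D\sigma$ may have the modulus $r(\log\frac1r)^a$ if and only if $a\le1$.

The reason is the following. The logarithm of the distance to $K$ evolves like an integral $\int g(W)\cdot dW$, where $g$ has the regularity of $D\sigma$ and only the scales of $g$ above that distance matter. Suppose that $g$ is Lipschitz and lives on the scales between $R^2$ and $R$. A transient path has isolated dead ends at each of these scales. By collapsing them we let the scales contribute one after the other without increasing the Lipschitz constant, and the integral reaches the order $\log\frac1R$. For the recurrent planar path, all these scales together contribute only a bounded amount. This last estimate is related to the results on planar windings in \cite{wer} and \cite{sy}, and its proof uses a negative Sobolev norm of the Brownian current, as in \cite{fggt}. From \cite{dav} we take the method of bounding the time in which the distance between two solutions can double, and the idea of fitting the coefficient to isolated pieces of the path.

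\section{Main Theorems}
Let $d\geq2$, and let $W$ be defined on $(\Omega,{\cal F},P)$. Let $L:[0,\infty)\to[1,\infty)$ be continuous, nondecreasing and regularly varying at infinity. We set
\[
\rho(r)=rL(\log^+\tfrac1r),\qquad
\kappa(k)=\begin{cases}1&\mbox{if }d=2,\\ k&\mbox{if }d\ge3.\end{cases}
\]
Then $L(2k+1)\le CL(k)$. Hence $L$ grows at most polynomially, and $\rho(r)\le C\rho(r')$ for $r\le r'$. We denote by $\CR_L$ the class of all pairs $b:\R^n\to\R^n$, $\sigma:\R^n\to\R^{n\times d}$, with $n$ arbitrary, such that $b$ is bounded and Lipschitz, $\sigma$ and $D\sigma$ are bounded, and, for some $C$,
\[
|D\sigma(x)-D\sigma(y)|\le C\rho(|x-y|).
\]
For $L\equiv1$ these are the assumptions of \cite{bqrt} for a constant control. We write $d_K$ for the distance to $K$, $f_{s,t}=f_t-f_s$ for the increments of a path, $h=t-s$, and $\WW^{il}_{s,t}=\int_s^tW^i_{s,u}dW^l_u$ for the iterated It\^o integrals.

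\begin{definition}
A continuous path $X:[t_0,t_1]\to\R^n$ is a {\em solution along $\omega$} if, with $W$ and $\WW$ evaluated at $\omega$,
\begin{equation}\label{taylor}
X_{s,t}=b(X_s)h+\sigma(X_s)W_{s,t}+\sum_{i,l}(D\sigma^l\sigma^i)(X_s)\WW^{il}_{s,t}+o(h),
\end{equation}
uniformly in $t_0\le s<t\le t_1$ as $h\to0$.
\end{definition}

\begin{definition}
The set $K$ is {\em invariant along $\omega$} if every solution along $\omega$ which starts in $K$ stays in $K$. It is {\em invariant with respect to (\ref{ode})} if the same is true of every solution of (\ref{ode}), for every $v$.
\end{definition}

\begin{theorem}\label{pos}
There is an event $\Omega_0$ of probability one with the following property. Suppose that
\begin{equation}\label{div}
\sum_{k\ge1}\frac1{\kappa(k)L(k)}=\infty .
\end{equation}
Let $\omega\in\Omega_0$ and $(b,\sigma)\in\CR_L$. Then every initial condition has exactly one solution along $\omega$, and for every closed set $K$ the following assertions are equivalent:\\
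a) $K$ is invariant with respect to (\ref{sde});\\
b) $K$ is invariant along $\omega$;\\
c) for all $x\in K$ and $p\in\R^n$ with $d_K(x+p)=|p|$, one has $\sigma^*(x)p=0$ and $\langle\tilde b(x),p\rangle\le0$;\\
d) $K$ is invariant with respect to (\ref{ode}).
\end{theorem}

\begin{theorem}\label{neg}
Suppose that the series in (\ref{div}) converges. Then, for almost every $\omega$, there are a pair $(b,\sigma)\in\CR_L$ on $\R^{d+2}$, with $b$ constant, and a hyperplane $K$ which is invariant with respect to (\ref{sde}) but not along $\omega$. For $d\ge3$ they can be chosen so that $K$ is also invariant with respect to (\ref{ode}).
\end{theorem}

\begin{remark}\rm
In Theorem \ref{neg}, $\sigma$ is chosen after $\omega$ and then frozen, so that (\ref{sde}) is an ordinary It\^o equation with Lipschitz coefficients. This order is unavoidable: for a fixed system of this kind, solutions along $\omega$ are almost surely unique \cite[Section 4]{dav}. Thus the theorem limits the equivalence of a) and b). It makes no claim against the equivalence of a) and d).
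\end{remark}

The difference between two and three noises can already be seen under the assumptions of \cite{bqrt}. Fix $n\ge d+2$. Consider all systems on $\R^n$ for which the sup norms and Lipschitz constants of $b,\sigma,D\sigma$ are at most $B$, all their closed invariant sets $K$, and all solutions along $\omega$ on $[0,1]$ with $d_K(X_0)\le\varepsilon$. Let $m_B(\varepsilon)$ be the supremum of $d_K(X_1)$ over these choices.

\begin{theorem}\label{quant}
For almost every $\omega$ the following holds.\\
i) If $d=2$, then for every $B$ there is $C$ such that $m_B(\varepsilon)\le\varepsilon(\log\frac1\varepsilon)^C$ for all small $\varepsilon$.\\
ii) If $d\ge3$, then for every $a>0$ there is $B$ such that $m_B(\varepsilon)\ge\varepsilon^a$ along a sequence $\varepsilon\to0$.
\end{theorem}

We shall use three standard facts. Fix $\alpha=0.499$. Almost surely, on bounded time intervals, $|W_{s,t}|\le Ch^\alpha$, $|\WW_{s,t}|\le Ch^{2\alpha}$, and Chen's relation $\WW_{s,t}-\WW_{s,u}-\WW_{u,t}=W_{s,u}\otimes W_{u,t}$ holds.

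\smallskip\noindent
(F1) \emph{Sewing lemma} \cite[Lemma 4.2]{fh}. Put $\delta\Xi_{s,u,t}=\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t}$. If $|\delta\Xi_{s,u,t}|\le ah^\gamma$ with $\gamma>1$, then the Riemann sums of $\Xi$ over $[s,t]$ converge, and their limit differs from $\Xi_{s,t}$ by at most $C_\gamma ah^\gamma$.

\smallskip\noindent
(F2) \emph{Approximation and support} \cite[Chapter 13]{fv}. The dyadic polygonal approximations $W^m$ of $W$, with their iterated integrals $\WW^m$, converge almost surely to $(W,\WW+\frac h2I)$ in the $\alpha$-H\"older rough path metric on bounded intervals. Every piecewise smooth path issued from $0$, with its iterated integrals, lies in the support of the law of this limit.

\smallskip\noindent
(F3) \emph{A priori bound} (\cite[Lemma 3.4(a), Remark 3 and Section 4]{dav}; see \cite[Chapter 12]{fv} for the drift). Let $(b,\sigma)\in\CR_L$, so that $D\sigma$ is $\frac12$-H\"older. If $X$ satisfies (\ref{taylor}) with an $\alpha$-H\"older rough path as driver, then the remainder is at most $Ch^{6/5}$. Here $C$ depends only on bounds for the coefficients, the rough path norm and the length of the interval. The It\^o solution of (\ref{sde}) is a solution along $\omega$ for almost every $\omega$.

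\smallskip
We say that $(H,H')$ is \emph{controlled with bounds} $a\le a'$ if
\[
|H_{s,t}|\le ah^\alpha,\quad|H'|\le a,\quad|H_{s,t}-H'_sW_{s,t}|\le a'h^{2\alpha},\quad|H'_{s,t}|\le a'h^\alpha .
\]
For $\Xi_{s,t}=H_sW_{s,t}+H'_s\WW_{s,t}$, Chen's relation gives
\[
|\delta\Xi|\le C\min(ah^{2\alpha},a'h^{3\alpha})\le Ca^{0.99}(a')^{0.01}h^{2.01\alpha},
\]
and $2.01\alpha>1$. So (F1) defines the pathwise integral $\int H\,dW$, and
\begin{equation}\label{crude}
\Big|\int_s^tH\,dW-H_sW_{s,t}\Big|\le Ca^{0.99}(a')^{0.01}h^{2\alpha}.
\end{equation}
For adapted integrands it agrees almost surely with the It\^o integral \cite[Proposition 5.1]{fh}.

For $0<r\le R\le1$, let $\GR(r,R)$ be the set of smooth maps $g$ between Euclidean spaces such that
\[
|g|\le R,\qquad|Dg|\le1,\qquad|D^2g|\le1/r .
\]
Derivatives are measured in operator norm. Fix $\theta\in C_c^\infty((0,1))$ with $0\le\theta\le1$ and $\theta=1$ on $[\frac14,\frac34]$. With $g:\R^d\to\R^d$ ranging over $\GR(r,R)$, set
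\[
S(r,R)=\sup_g\int_0^1g(W_t)\cdot dW_t,\qquad S^\theta(r,R)=\sup_g\int_0^1\theta(t)g(W_t)\cdot dW_t .
\]
These suprema are nonnegative. They are measurable because the class is separable in $C^2_{loc}$. Finally, $\eta$ is a radial mollifier supported in the unit ball, and $\eta_r$ is its dilate at scale $r$.

All three theorems rest on the following Lemma.

\begin{lemma}\label{key}
i) The $L^2(P)$-norms of $S(r,R)$ and $S^\theta(r,R)$ are at most $C(1+\log\frac Rr)$.\\
Moreover, for each $M>1$ there are $C,c>0$ such that, for $R=e^{-k}$, $r=R^M$ and $k$ large,\\
ii) $E[S(r,R)]\le C\kappa(k)$;\\
iii) $E[S^\theta(r,R)]\ge c\,\kappa(k)$.
\end{lemma}

\dem i) Let $I_m(g)$ be the Riemann sum of
$\Xi_{s,t}=\theta(s)\big(g(W_s)\cdot W_{s,t}+Dg(W_s)\WW_{s,t}\big)$
over the dyadic partition of mesh $2^{-m}$. By Chen's relation,
\[
|\delta\Xi_{s,u,t}|\le C\min\Big(1,\frac{|W_{s,u}|}r\Big)\big(|W_{s,u}||W_{u,t}|+|\WW_{u,t}|\big)+Ch\big(|W_{u,t}|+|\WW_{u,t}|\big).
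\]
The right side does not depend on $g$. Brownian scaling gives
\[
\big\|\sup_g|I_{m+1}-I_m|\big\|_2\le C\min(1,2^{-m/2}/r),\qquad\big\|\sup_g|I_m|\big\|_2\le C(1+R2^{m/2}).
\]
It remains to sum from the first $m$ with $2^{-m/2}\le R$. The same proof applies with $1$ in place of $\theta$.

\medskip\noindent
ii) For $d\ge3$ this follows from i). Let $d=2$. Since $g-g*\eta_r\in2\GR(r,r)$, this part of $g$ contributes a bounded amount, by i). For the other part,
\[
\int_0^1(g*\eta_r)(W_t)\cdot dW_t=\int_{\R^2}g\cdot\Gamma\,dx,\qquad\Gamma(x)=\int_0^1\eta_r(x-W_t)dW_t .
\]
This holds for all $g$ simultaneously, because the Riemann sums defining $\Gamma(x)$ converge uniformly in $x$.

Let $\Sigma$ be the $2R$-neighbourhood of $W([0,1])$. Let $\chi$, with values in $[0,1]$, be $R^{-1}$-Lipschitz, equal to $1$ on the $R$-neighbourhood of the path and to $0$ off $\Sigma$. Then $\chi=1$ on the support of $\Gamma$. Since $|g|\le R$, we have $|D(\chi g)|\le2$. Therefore
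\[
\int g\cdot\Gamma\,dx\le\|\chi g\|_{H^1}\|\Gamma\|_{H^{-1}}\le C|\Sigma|^{1/2}\|\Gamma\|_{H^{-1}} .
\]
The planar Wiener sausage satisfies $E|\Sigma|\le C/\log\frac1R=C/k$ (see \cite{spi}). By It\^o's isometry, $E\|\Gamma\|^2_{H^{-1}}=2\|\eta_r\|^2_{H^{-1}}\le Ck$. We conclude by the Cauchy--Schwarz inequality.

\medskip\noindent
iii) \emph{The case $d=2$.} Write $S^\theta=S^\theta(r,R)$, and now put
\[
\Gamma(x)=\int_0^1\theta(t)\eta_r(x-W_t)dW^1_t .
\]
For $f\in C_c^\infty(\R^2)$, the choice $g=(f*\eta_r,0)$ shows that
\[
\Big|\int f\,\Gamma\,dx\Big|\le CS^\theta\max\big(R^{-1}\|f\|_\infty,\|\partial_1f\|_\infty,\|\partial_2f\|_\infty\big).
\]
By the Hahn--Banach theorem, $\Gamma=R^{-1}\mu_0+\partial_1\mu_1+\partial_2\mu_2$, with measures $\mu_i$ of total variation at most $CS^\theta$.

Let ${\cal T}=\partial_1(R^{-2}-\Delta)^{-1}$ and $U={\cal T}\Gamma$. The symbols of $R^{-1}{\cal T}$ and ${\cal T}\partial_i$ are dilates of fixed Mikhlin multipliers. These operators are therefore of weak type $(1,1)$, uniformly in $R$ (see \cite[Chapters II and IV]{st}). Mollifying the $\mu_i$ and passing to the limit, we get $\lambda|\{|U|>\lambda\}|\le CS^\theta$ for all $\lambda>0$. Splitting at the level $\lambda$ gives
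\begin{equation}\label{interp}
\|U\|_2^2\le C\lambda S^\theta+\lambda^{-2}\|U\|_4^4 .
\end{equation}

On the other hand, $U(x)=\int_0^1\theta(t)q(x-W_t)dW^1_t$ with $q={\cal T}\eta_r$. From $|\hat q(\xi)|=|\xi_1\hat\eta(r\xi)|/(R^{-2}+|\xi|^2)$ we read that $\|q\|_\infty\le C/r$, and that $\|q\|_2^2$ is comparable to $\log\frac Rr=(M-1)k$. Thus $E\|U\|_2^2\ge ck$. By the Burkholder inequality and the Markov property,
\begin{align*}
E\|U\|_4^4&\le C\int_{\R^2}E\Big(\int_0^1q^2(x-W_t)dt\Big)^2dx
\le C\|q\|_2^2\int_0^1\sup_zE[q^2(z-W_t)]dt\\
&\le Ck\int_0^1\min(r^{-2},k/t)\,dt\le Ck^3 .
\end{align*}
Take expectations in (\ref{interp}) with $\lambda=\lambda_0k$. We obtain $c\le C\lambda_0E[S^\theta]+C\lambda_0^{-2}$, and it suffices to choose $\lambda_0$ large.

\medskip\noindent
iii) \emph{The case $d\ge3$.} Ignoring the other coordinates, we may suppose $d=3$.

\smallskip
\emph{Step 1: a map which collapses a dead end.} Since $\log3>1$, there is a smooth function $\phi$ equal to $1$ on $[0,1]$ and to $0$ on $[3,\infty)$, with $-1\le s\phi'(s)\le0$. The Jacobian of $x\mapsto\phi(|x|)x$ is symmetric, and its eigenvalues $\phi$ and $\phi+|x|\phi'$ lie in $[-1,1]$. Let $z=5e_1$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $B(z,4.5)$ and supported in $B(z,4.6)$. We set
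\[
\Phi(x)=\chi(x)\phi(|x|)x+(1-\chi(x))x .
\]
Then $\Phi(x)$ lies on the segment $[0,x]$, $\Phi=0$ on $B(6e_1,3)$, and
\begin{equation}\label{O}
|D\Phi|\le1\quad\mbox{on }O=B(0,1)\cup B(z,4.5)\cup\{|x-z|>4.6\}.
\end{equation}

Let $\gamma$ be the following closed path. It goes straight from $0$ to $z$ and runs around a circle of radius $\frac14$ through $z$. It then goes straight to $7e_1$, runs around the translate of this circle by $2e_1$ in the opposite direction, and returns straight to $0$. The $0.2$-neighbourhood of $\gamma$ lies in $O$. Moreover $\int_\gamma(\Phi(x)-x)\otimes dx=0$: the straight parts cancel, and so do the two circles, on which $\Phi=0$.

Choose a smooth field $\psi$ supported in $B(z,1)$, with $|D\psi|\le1$ and with circulation $4a>0$ around the first circle. For every matrix $Q$, the field $f_Q=Q(\Phi-\mathrm{id})+\psi$ then satisfies $\int_\gamma f_Q\cdot dx=4a$. Let ${\cal H}$ be the set of smooth fields within $C^2$-distance $\varepsilon_0$ of some $f_Q$ with $|Q|\le1$. We fix $\varepsilon_0$ so small that $\int_\gamma f\cdot dx\ge3a$ on ${\cal H}$.

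\smallskip
\emph{Step 2: dead ends are frequent.} The set ${\cal H}$ is bounded in $C^2$. Choose $\tau>0$ with $\frac\tau2\|\mathrm{div}f\|_\infty\le a$ on ${\cal H}$, and parametrize $\gamma$ by $[0,\tau]$. By (F1), Riemann sums approximate the integrals of the fields $f\in{\cal H}$ uniformly over bounded sets of rough paths. These integrals are therefore equicontinuous functions of the rough path. The It\^o correction is at most $a$, so (F2) shows that the event
\begin{equation}\label{good}
\sup_{[0,\tau]}|W-\gamma|\le0.1,\qquad\int_0^\tau f(W)\cdot dW\ge a\quad\mbox{for all }f\in{\cal H}
\end{equation}
has positive probability.

Call an interval $[t,t+\tau\lambda^2]\subset[\frac14,\frac34]$ \emph{good at scale} $\lambda$ if the path $u\mapsto\lambda^{-1}(W_{t+\lambda^2u}-W_t)$ satisfies (\ref{good}), and avoids $B(z,4.8)$ for all $u\notin[0,\tau]$ with $t+\lambda^2u\in[0,1]$. Under (\ref{good}), this path is at distance at least $4.9$ from $z$ at $u=0$ and $u=\tau$. By transience and the independence of increments, an interval is thus good with a probability bounded below uniformly in $t$ and $\lambda$.

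Among the intervals of the grid of mesh $\tau\lambda^2$, distinct good ones have centres $W_t+\lambda z$ at least $4.7\lambda$ apart. Indeed, during each of them the path comes within $0.1\lambda$ of its own centre and stays $4.8\lambda$ away from the others. So we can select a fixed proportion of the good intervals whose balls $W_t+\lambda B(z,4.6)$ are disjoint. For small $\lambda$, the expected number of selected intervals is at least $c\lambda^{-2}$.

\smallskip
\emph{Step 3: iteration over the scales.} Let $\lambda_l=R\vartheta^l$, with a small constant $\vartheta\le\frac1{100}$, and $g_0=0$. For each interval selected at scale $\lambda=\lambda_l$, $l\ge1$, we put
\[
g_l(W_t+\lambda x)=g_{l-1}(W_t+\lambda\Phi(x))+\lambda\psi(x),\qquad x\in B(z,4.6).
\]
Elsewhere $g_l=g_{l-1}$. The field $g_l$ is smooth. We claim that $|Dg_l|\le1$ within distance $\lambda_l/10$ of $W([0,1])$, and that everywhere
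\[
|g_l-g_{l-1}|\le11\lambda_l,\qquad|Dg_l|\le C_1:=\|D\Phi\|_\infty,\qquad|D^2g_l|\le C_2/\lambda_l .
\]
Suppose this is known for $l-1$. Then $|Dg_{l-1}|\le1$ on $B(W_t,10\lambda)$, and this ball contains all the points at which $g_{l-1}$ is evaluated above. The bound on $g_l-g_{l-1}$ follows. As $D\Phi=0$ on the support of $\psi$, we get
\[
|Dg_l(W_t+\lambda x)|\le\max(1,|D\Phi(x)|).
\]
Points within $\lambda/10$ of the path correspond to $x\in O$, so (\ref{O}) gives both bounds on $Dg_l$. Finally $|D^2g_l|\le C_1^2C_2/\lambda_{l-1}+C/\lambda_l$, where $C$ depends only on $\Phi$ and $\psi$. This closes the induction with $C_2=2C$, provided $\vartheta\le1/(2C_1^2)$.

For a selected interval, let $f(x)=\lambda^{-1}(g_l-g_{l-1})(W_t+\lambda x)$ on $B(z,4.6)$, extended by zero, and let $Q=Dg_{l-1}(W_t)$. Then $f-f_Q=\varphi\circ\Phi-\varphi$, where
\[
\varphi(x)=\lambda^{-1}\big(g_{l-1}(W_t+\lambda x)-g_{l-1}(W_t)\big)-Qx
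\]
has $C^2$-norm at most $C\vartheta$ on $B(0,10)$. So $f\in{\cal H}$ if $\vartheta$ is small enough. The ball is visited only during its own interval, where $\theta=1$. By (\ref{good}) and scaling, each selected interval therefore adds at least $a\lambda_l^2$ to $\int_0^1\theta\,g_l(W)\cdot dW$.

By Step 2, each level adds at least a positive constant in expectation. We stop at the last $l$ with $\lambda_l\ge r$. Then $l\ge ck$ and $g_l\in C\GR(r,R)$, which proves iii).
\cq

From now on we use the scales
\[
k_j=(3/2)^j,\quad R_j=e^{-k_j},\quad\GR_j=\GR(R_{j+1},R_j),\quad L_j=L(k_j),\quad\kappa_j=\kappa(k_j),
\]
for $j\geq0$. The next Lemma extends the upper bound from $W$ to all controlled paths.

\begin{lemma}\label{ctrl}
Almost surely the following holds for every $T$. Let $(V,V')$ be controlled on a subinterval of $[0,T]$. Then, for all $j$, all $g\in\GR_j$ and all $s<t$ in this subinterval,
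\[
\Big|\int_s^tg(V)dW-g(V_s)W_{s,t}\Big|\le C\big(\kappa_jh+R_j^{1/100}h^{3/4}\big).
\]
The constant depends only on $\omega$, $T$, the dimensions and the bounds of $V$.
\end{lemma}

\dem Write $R=R_j$, $r=R^{3/2}$ and $\tau=R^{7/4}$. Let $S_i$ be the supremum, over $g\in\GR_j$, of the integral of $g(W)\cdot dW$ on the window $[i\tau,(i+1)\tau]$. Since $\GR_j$ is translation invariant, the $S_i$ are independent and distributed as $\tau S(R^{5/8},R^{1/8})$. By Lemma \ref{key}, their mean is at most $C\tau\kappa_j$ and their variance at most $C\tau^2k_j^2$. By Kolmogorov's maximal inequality, the centred partial sums up to time $T$ exceed $R^{1/2}$ in modulus with probability at most $CR^{3/4}k_j^2$. This is summable in $j$. Hence, almost surely, for all large $j$ and all $s<t\le T$,
\begin{equation}\label{lln}
\sum_{[i\tau,(i+1)\tau]\subset[s,t]}S_i\le C\kappa_jh+2R^{1/2}.
\end{equation}

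The rest of the proof is deterministic. The path $g(V)$ is controlled with bounds $C$ and $C/r$. By (\ref{crude}), the quantity to be estimated is at most $CR^{-0.015}h^{0.998}$. This settles any finite number of indices $j$, and also the case $h\le R^{1/4}$.

Let $h>R^{1/4}$. The term $g(V_s)W_{s,t}$ and the two incomplete windows contribute $O(R)$. On a complete window starting at $t'$, set $\bar V_u=V_{t'}+V'_{t'}W_{t',u}$ and $D=V-\bar V$. On this window,
\[
|D|\le C\tau^{2\alpha},\qquad|V'-V'_{t'}|\le C\tau^\alpha,\qquad|D_{u,u'}|\le C\tau^\alpha|u'-u|^\alpha .
\]
Therefore $H=g(V)-g(\bar V)=\big(\int_0^1Dg(\bar V+\lambda D)d\lambda\big)D$ is controlled with bounds $C(\tau^{2\alpha}/r+\tau^\alpha)\le CR^{0.24}$ and $C/r$. It vanishes at $t'$. By (\ref{crude}), its integral over the window is at most $CR^{0.22}\tau^{0.998}\le C\tau$ in modulus.

The map $x\mapsto g(V_{t'}+V'_{t'}(x-W_{t'}))$ belongs to $C\GR_j$. So the integral of $g(\bar V)$ over the window is at most $CS_i$ in modulus. Summing with (\ref{lln}), we obtain the bound $C(\kappa_jh+R^{1/2})$. As $R^{1/2}\le R^{1/100}h^{3/4}$, the proof is complete.
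\cq

For an integer $k\ge2$, let $J$ be defined by $k_{J-1}<k\le k_J$, and put
\[
\Lambda(k)=\sum_{j\le J}\kappa_jL_j .
\]

\begin{lemma}\label{dbl}
Let $\omega$ be as in Lemma \ref{ctrl} and $(b,\sigma)\in\CR_L$. Let $X,\tilde X$ be solutions along $\omega$ on $[t_0,t_1]\subset[0,T]$, and $Z=X-\tilde X$. Suppose that $|Z|\le e^{-k}$ on $[t_0,t_1]$ and $|Z_{t_0,t_1}|\ge\frac12e^{-k}$. Then
\[
t_1-t_0\ge c/\Lambda(k),
\]
where $c>0$ depends only on $\omega$, $T$, $L$, $n$ and the bounds of the coefficients.
\end{lemma}

\dem Put $\varepsilon=e^{-k}$, $\Lambda=\Lambda(k)$ and $V=(X,\tilde X)$. By (F3), $V$ is controlled, with bounds independent of the two solutions.

Let $\sigma_j=\sigma*\eta_{R_j}$ and $\Delta_j=\sigma_{j+1}-\sigma_j$. Since $\eta$ is even,
\[
|\Delta_j|\le CR_j^2L_j,\quad|D\Delta_j|\le CR_jL_j,\quad|D^2\Delta_j|\le CL_j,\quad|D^3\Delta_j|\le CL_j/R_{j+1}.
\]
In particular, $\Delta_j\in CR_jL_j\GR_j$ and $D\Delta_j\in CL_j\GR_j$. We decompose
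\[
F:=\sigma(X)-\sigma(\tilde X)=GZ+H,
\]
where
\[
G=\int_0^1D\sigma_J(\tilde X+\lambda Z)d\lambda,\qquad H=\sum_{j\ge J}\big(\Delta_j(X)-\Delta_j(\tilde X)\big).
\]
The last series may be integrated term by term. Indeed, its terms are controlled with bounds $CR_jL_j$ and $CL_j$, so the constants in (F1) are summable.

Let $A_{s,t}=\sum_l\int_s^tG^ldW^l$, an $n\times n$ matrix. We write $D\sigma_J=D\sigma_0+\sum_{j<J}D\Delta_j$, apply (\ref{crude}) to the first term, and apply Lemma \ref{ctrl} to the others and to the terms of $H$. Since $R_J\le\varepsilon$ and $\sum_jL_jR_j^{1/100}<\infty$, we find
\begin{equation}\label{AH}
|A_{s,t}-G_sW_{s,t}|+\varepsilon^{-1}\Big|\int_s^tH\,dW-H_sW_{s,t}\Big|\le C(\Lambda h+h^{3/4}).
\end{equation}
The modulus of $D\sigma$ also gives, uniformly in $J$,
\[
|G|\le C,\quad|G_{s,t}|\le Ch^{3/8},\quad|F|\le C\varepsilon,\quad|F_{s,t}|\le C|Z_{s,t}|+C\varepsilon h^{3/8}.
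\]

Let $\tau=t_1-t_0$, $\beta=\Lambda\tau+\tau^{3/8}$ and $w=(h/\tau)^{3/8}$. As $\Lambda\ge1$, it suffices to bound $\beta$ from below, and we may assume $\beta\le1$. We have $|W_{s,t}|\le C\beta w$ and $|\WW_{s,t}|+\Lambda h+h^{3/4}\le C\beta w^2$. The number
\[
N=\sup_{t_0\le s<t\le t_1}\frac{|Z_{s,t}-F_sW_{s,t}|}{\varepsilon w^2}
\]
is finite by (F3), and $|Z_{s,t}|+|F_{s,t}|\le C\varepsilon(1+N)w$.

The integral $\int GZ\,dW$ is the limit of the Riemann sums of
\[
\Xi_{s,t}=A_{s,t}Z_s+\sum_{i,l}G^l_sF^i_s\,\WW^{il}_{s,t},
\]
because $\Xi$ differs by $o(h)$ from the expression which defines it. By Chen's relation,
\[
-\delta\Xi_{s,u,t}=(A_{u,t}-G_sW_{u,t})Z_{s,u}+(G_sW_{u,t})(Z_{s,u}-F_sW_{s,u})+\sum_{i,l}(G^lF^i)_{s,u}\WW^{il}_{u,t}.
\]
Each term is at most $C\beta\varepsilon(1+N)w^3$, and $w^3=(h/\tau)^{9/8}$. By (F1) and (\ref{AH}),
\[
\Big|\int_s^tGZ\,dW-(G_sW_{s,t})Z_s\Big|\le C\beta\varepsilon(1+N)w^2 .
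\]
We add the bound (\ref{AH}) for $H$, and the drift term, which is at most $C\varepsilon h$. This gives $N\le C\beta(1+N)$. If $\beta$ were small enough, we would get $N\le2C\beta$, and then $|Z_{t_0,t_1}|\le C'\beta\varepsilon<\varepsilon/2$, contrary to the assumption.
\cq

\noindent{\bf Proof of Theorem \ref{pos}.}
By (F2), scaling and Blumenthal's zero-one law, the following holds almost surely. For each $e\in\{0,\pm e_1,\ldots,\pm e_d\}$ there is a sequence of times $t\searrow0$ along which
\begin{equation}\label{blow}
W_t/\sqrt t\to e,\qquad\WW_{0,t}/t\to\tfrac12(e\otimes e-I).
\end{equation}
Let $\Omega_0$ be the event on which this property, the convergence in (F2) and Lemma \ref{ctrl} hold. It does not depend on $L$, $b$, $\sigma$ or $K$.

\begin{itemize}
\item Existence: By Peano's theorem, (\ref{ode}) has a solution $x^m$ with $v=\dot W^m$ and the given initial condition. It satisfies (\ref{taylor}) with the driver $(W^m,\WW^m-\frac h2I)$. By (F2), (F3) and Ascoli's theorem, a subsequence of $(x^m)$ converges uniformly to a solution along $\omega$.

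\item Uniqueness: We first check that $\sum_k1/\Lambda(k)=\infty$. If $d\ge3$, or if $L$ has a positive index of regular variation, then $\kappa_jL_j$ eventually grows at least geometrically. So $\Lambda(k)\le C\kappa(k)L(k)$, and (\ref{div}) applies. In the remaining case $d=2$ and $L$ is slowly varying, so that $\Lambda(k)\le Ck$.

Suppose that two solutions with the same initial condition differ. For large $k$, let $t_k$ be the first time at which their distance is $e^{-k}$. Lemma \ref{dbl} gives $t_k-t_{k+1}\ge c/\Lambda(k)$, which is impossible on a bounded interval.

\item a)$\Rightarrow$c) and b)$\Rightarrow$c): Let $x,p$ be as in c). In both cases there is a $K$-valued solution $X$ with $X_0=x$ along some element of $\Omega_0$; under a) this follows from (F3). Since $|x+p-X_t|\ge|p|$, we have
\[
\langle p,X_t-x\rangle\le\tfrac12|X_t-x|^2 .
\]
Insert (\ref{taylor}), divide by $\sqrt t$ and use (\ref{blow}) with $e=\pm e_i$. This gives $\sigma^*(x)p=0$. Along the sequence for $e=0$, the left side is then $t\langle p,\tilde b(x)\rangle+o(t)$ and the right side is $o(t)$.

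\item c)$\Rightarrow$d): Let $x(\cdot)$ solve (\ref{ode}) with $x(0)\in K$. Put $y(t)=d_K(x(t))$, and let $\pi(t)$ be a point of $K$ nearest to $x(t)$. For almost every $t$,
\[
yy'=\langle x-\pi,x'\rangle\le\langle x-\pi,\tilde b(x)-\tilde b(\pi)+(\sigma(x)-\sigma(\pi))v\rangle\le C(1+|v|)\,y\rho(y).
\]
Condition (\ref{div}) implies $\int_0^1dr/\rho(r)=\infty$. Hence $y\equiv0$, by Osgood's lemma.

\item d)$\Rightarrow$b) and a): For an initial point in $K$, the paths $x^m$ above stay in $K$. So does their limit, which is the only solution along $\omega$. This proves b) for every $\omega\in\Omega_0$, and a) follows from (F3).
\end{itemize}
\cq

\noindent{\bf Proof of Theorem \ref{neg}.}
The state is $(t,x,y)\in\R\times\R^d\times\R$. We take
\[
b=(1,0,0),\qquad\sigma^i=(0,e_i,\zeta^i(t,x,y)),\qquad K=\{y=0\},
\]
where $\zeta$ will be Lipschitz and vanish on $K$. Then $K$ is invariant with respect to (\ref{sde}), and c) holds. For $d\ge3$ we first replace $L(k)$ by $\min(L(k),1+k)$. The series in (\ref{div}) still converges, and now $\int_0^1dr/\rho(r)=\infty$. So the proof of c)$\Rightarrow$d) shows that $K$ is invariant with respect to (\ref{ode}) as well.

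\begin{itemize}
\item Extension of one field: Let $g\in\GR(r,R)$, and let $\chi\in C_c^\infty((-2,2))$ be equal to $1$ on $[-1,1]$. We set $\nu(y)=y(1-\chi(y/r))$ and
\[
\bar g(x,y)=\int g(x-\nu(y)z)\eta(z)dz,\qquad g^\sharp(x,y)=y\chi(y/R)\,\bar g(x,y).
\]
Then $|\bar g|\le R$, $|D\bar g|\le C$ and $|D^2\bar g|\le C/r$. For $|y|>2r$, the first derivatives of $\bar g$ are convolutions of $Dg$ with smooth kernels at scale $|y|$, so $|D^2\bar g|\le C/|y|$ there. It follows that
\begin{equation}\label{ext}
|g^\sharp|\le CR^2,\quad|Dg^\sharp|\le CR,\quad|D^2g^\sharp|\le C,\qquad g^\sharp(x,y)=yg(x)\mbox{ for }|y|\le r .
\end{equation}

\item Choice of the fields: For each $j$, consider $N_j$ consecutive deterministic windows $[t_{j,i},t_{j,i}+R_j]$, where $N_j\ge R_j^{-1/2}$ for large $j$. Put $\theta_{j,i}(t)=\theta((t-t_{j,i})/R_j)$. For fixed $j$, the suprema of $\int\theta_{j,i}\,g(W)\cdot dW$ over $g\in\GR_j$ are independent and distributed as $R_jS^\theta(R_j,R_j^{1/2})$. By Lemma \ref{key} i), iii) and Chebyshev's inequality, their sum is less than half of its mean with probability at most $Ck_j^2/N_j$. This is summable in $j$. So, for almost every $\omega$, there are $j_0$ and fields $g_{j,i}\in\GR_j$ such that
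\begin{equation}\label{gain}
\sum_i\int\theta_{j,i}(t)\,g_{j,i}(W_t)\cdot dW_t\ge c_0\kappa_jN_jR_j,\qquad j\ge j_0,
\end{equation}
and every term of the sum is nonnegative. The constant $c_0>0$ does not depend on the windows.

We now take
\[
N_j=\Big\lceil\frac{3k_j}{c_0\kappa_jL_jR_j}\Big\rceil,\qquad T_j=\sum_{l\ge j}N_lR_l .
\]
By Cauchy condensation, the convergence of the series in (\ref{div}) gives $T_j<\infty$. The windows of level $j$ are those which tile $[T_{j+1},T_j]$.

\item The coefficient: We set
\[
\zeta(t,x,y)=\sum_{j\ge j_0}\sum_iL_j\,\theta_{j,i}(t)\,g_{j,i}^\sharp(x,y).
\]
The terms have disjoint supports. By (\ref{ext}), a term of level $j$ has $C^1$-norm at most $CL_jR_j$, and second derivatives at most $CL_j$. So the series converges in the $C^1$-norm. Between two points at distance $\delta$, the gradient of such a term varies by at most $CL_j\min(\delta,R_j)\le C\rho(\delta)$, and at most two terms are involved. Thus $(b,\sigma)\in\CR_L$.

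\item A solution which leaves $K$: For $t>0$ put
\[
H_t=\sum_{j\geq j_0}\sum_iL_j\theta_{j,i}(t)g_{j,i}(W_t),\qquad
I_t=\int_t^{T_{j_0}}H\cdot dW-\frac12\int_t^{T_{j_0}}|H_u|^2du .
\]
The process $H$ is bounded. By (\ref{crude}), its integral over any part of a window of level $j$ is at most $CL_jR_j^{1/2}\le C$ in modulus. Complete windows contribute nonnegative amounts to $\int H\cdot dW$. By (\ref{gain}), the whole level $j-1$ contributes at least $3k_{j-1}\ge k_{j+1}$ when $j>j_0$. Hence, for some $C'$,
\[
I_t\ge k_{j+1}-C'\qquad\mbox{for all }t\in[T_{j+1},T_j],\ j\ge j_0 .
\]
Let $Y_t=\exp(-C'-I_t)$. Then $0<Y_t\le R_{j+1}$ on $[T_{j+1},T_j]$. In particular $Y_t\to0$ as $t\searrow0$.

Since $W_{s,t}\otimes W_{s,t}=\WW_{s,t}+\WW_{s,t}^*+hI$, expanding the exponential shows that $Y$ satisfies the Taylor expansion of $dY=YH\cdot dW$ on compact subintervals of $(0,T_{j_0}]$. By (\ref{ext}), the path $X_t=(t,W_t,Y_t)$ stays in the region where $\zeta$ is linear in $y$. So $X$ is a solution along $\omega$ on each of these subintervals. The constant in (F3) is the same for all of them. By continuity, $X$ is a solution on $[0,T_{j_0}]$ with $X_0=0\in K$, and $X_t\notin K$ for $t>0$.
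\end{itemize}
\cq

\noindent{\bf Proof of Theorem \ref{quant}.}
\begin{itemize}
\item i) Here $L\equiv1$ and $\Lambda(k)\le C\log k$. Let $\tilde X$ be the solution along $\omega\in\Omega_0$ issued from a point of $K$ nearest to $X_0$. It stays in $K$ by Theorem \ref{pos}. Let $m=\lfloor\log\frac1\varepsilon\rfloor$. Suppose that $|X-\tilde X|$ reaches $e^{-k}$ by time $1$, where $2\le k<m$. Applying Lemma \ref{dbl} between successive hitting times, we get $m-k\le C\log m$. So $d_K(X_1)\le e^{-m}m^{C'}$ for large $m$, with $C'$ depending only on $\omega$, $n$ and $B$.

\item ii) We apply (\ref{gain}) to $N_j=\lfloor1/R_j\rfloor$ windows in $[0,1]$. For a constant $B'\ge1$ and a single large $j$, we take the system of the previous proof with
\[
\zeta=B'\sum_i\theta_{j,i}\,g^\sharp_{j,i}.
\]
By (\ref{ext}), its norms are at most $B=CB'$, uniformly in $j$. Define $H$ and $I_t$ as before, with $B'$ in place of $L_j$ and with upper limit $1$. For large $j$ we have $I_t\ge-1$ on $[0,1]$ and $I_0\ge\frac12c_0B'k_j$. Thus $Y_t=R_{j+1}e^{-1-I_t}$ never exceeds $R_{j+1}$, and $(t,W_t,Y_t)$ is a solution along $\omega$. It satisfies
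\[
Y_0\le\varepsilon_j:=R_j^{c_0B'/2},\qquad Y_1=R_{j+1}/e\ge R_j^2 .
\]
If $ac_0B'\ge4$, this gives $m_B(\varepsilon_j)\ge\varepsilon_j^a$ for all large $j$.
\end{itemize}
\cq

\end{document}
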